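\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{A Sharp Threshold for Robust Connectivity Maintenance in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single integrator agents in $\R^n$, $n\ge2$, start within distance $\tilde R$ of their neighbors in a fixed graph and must stay within distance $R>\tilde R$ of them under bounded free inputs. They run a common Lipschitz protocol on relative positions, possibly dynamic, whose gain and state dimension do not depend on the number of neighbors. We determine the order of the largest input bound that can be guaranteed on all graphs of diameter at most $D$. It is $1/\log D$ if $R/\tilde R>\Lambda_n$ and $1/D$ if $R/\tilde R<\Lambda_n$. The threshold $\Lambda_n$ is the projection constant of Euclidean space, which equals $4/\pi$ in the plane and $3/2$ in three dimensions.
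\end{abstract}

\maketitle

\section{Introduction}

Mobile agents with a limited sensing range can cooperate only while they stay close to their neighbors. Connectivity maintenance is therefore part of most coordination tasks \cite{ZEP}. It is usually achieved by attractive potentials on the links \cite{JE}, and there are designs with bounded controls \cite{DJ,GSU} and with input-to-state stability guarantees \cite{RLSM}.

Boskos and Dimarogonas \cite{BD,BD2} posed a robust version of the problem. Each agent has a free input of magnitude at most $\delta$, which is reserved for motion planning. Links of initial length at most $\tilde R$ must never exceed the range $R$, however these inputs are used. One wants both $\delta$ and $\tilde R/R$ to be large. For the explicit laws in \cite{BD}, the guaranteed $\delta$ is of order $\tilde RN^{-5}$ on a cycle of $N$ agents, and $\tilde R/R$ is of order $M^{-1/2}$ or $M^{-1/3}$ on a graph with $M$ edges. This leaves open how much of the deterioration is unavoidable. The known limitations of linear relative feedback \cite{BJMP,TMSB} do not answer the question for nonlinear laws.

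In this paper we answer it for guarantees that hold on all graphs of diameter at most $D$. We allow any Lipschitz protocol that is common to the agents and uses relative positions together with a finite-dimensional internal state, which neighbors may exchange. The gain $L$ and the dimension of the state must be independent of the number of neighbors, and the protocol must vanish when all its arguments do. For large $D$, the optimal input bound satisfies
\[
\delta^*(D)\asymp\frac{L\tilde R}{\log D}\quad\text{if }\ \frac{R}{\tilde R}>\Lambda_n,
\qquad
\delta^*(D)\asymp\frac{L\tilde R}{D}\quad\text{if }\ 1<\frac{R}{\tilde R}<\Lambda_n,
\]
where $\Lambda_n$ is the projection constant of Euclidean $n$-space. Thus planar agents whose initial links use a fixed fraction less than $\pi/4$ of the range can handle diameters exponential in $L\tilde R/\delta$. With any larger fraction they can handle only diameters linear in it. In the latter case, every protocol loses a link of some network by time $r\tilde R/\delta$, where $r$ is independent of the gain. Up to a constant factor, this is the lifetime obtained with no feedback at all. The networks in this negative result are trees of very large degree.

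The closest earlier results concern gradient clock synchronization \cite{FL}, a scalar problem in which the optimal skew between neighbors is of order $\log D$ \cite{LLW,KO}; see \cite{Le} for recent progress. Our scalar Lemma \ref{lem:scalar} is a Lipschitz version of the algorithm and analysis of \cite{LLW,KO}, and Proposition \ref{prop:path} is a counterpart of the lower bounds in \cite{FL,LLW}. Coordinatewise laws for agents with a shared orientation were studied in \cite{MSJ}. The main contribution here is the threshold, which has no scalar analogue because $\Lambda_1=1$.

The proof draws on three further ideas. The number $\Lambda_n$ \cite{Gr,Ru} is the best Lipschitz constant with which a point can be selected from each convex body \cite{PY}, and we adapt the averaging argument behind this fact \cite{Li,PY}. We also use unfoldings of graphs, in the spirit of \cite{An}. Finally, we use the dual Ramsey theorem \cite{GR}; related Ramsey reductions appear for local algorithms in \cite{NS} and for maximum norms in \cite{BLLM}.

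Section 2 fixes the model and states the main theorem. Section 3 constructs the protocols, and Section 4 proves that they have optimal order. Section 5 adds invariance of a convex domain, and Section 6 lists the questions that remain. Four auxiliary facts are proved in the Appendix.

\section{Preliminaries and Notation}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $x^l$ for the $l$-th component of $x$, and $[m]:=\{1,\ldots,m\}$. For $(x,z)\in\R^n\times\R^q$ we set $\|(x,z)\|:=\max\{|x|,|z|_\infty\}$. The closed ball of radius $r$ about the origin of $\R^n$ is $B(r)$. The unit sphere is $\mathbb S$, and $\sigma$ is its uniform probability measure. The family $\mathcal K$ of nonempty compact convex subsets of $\R^n$ carries Minkowski addition and the Hausdorff distance $d_H$.

A \emph{network} is a finite connected undirected graph $(\mathcal N,\mathcal E)$ with at least two agents, together with an ordering $j_1,\ldots,j_{|\mathcal N_i|}$ of the neighbor set $\mathcal N_i$ of each agent $i$. Graph distance is denoted by $\dist$. For scalars $y_i$, $i\in\mathcal N$, we put $\osc y:=\max_iy_i-\min_iy_i$. Differential relations hold almost everywhere. In particular, at almost every time a maximum of finitely many absolutely continuous functions has the same derivative as each function that attains it.

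\subsection{Problem Statement}

The agents are single integrators with positions $x_i\in\R^n$, expressed in a common orientation. Agent $i$ may keep an internal state $z_i\in\R^q$, with $z_i(0)=0$, which its neighbors can read. With $\xi_i:=(x_i,z_i)$ and $d=|\mathcal N_i|$, the closed loop is
\begin{equation}\label{eq:loop}
\dot\xi_i=F_i(\xi)+(v_i,0),\qquad
F_i(\xi):=f_d\big(z_i;(x_{j_1}-x_i,z_{j_1}),\ldots,(x_{j_d}-x_i,z_{j_d})\big),
\end{equation}
where the free inputs $v_i$ are measurable. A \emph{protocol of gain $L$} consists of an integer $q\ge0$ and maps $f_d$, $d\ge1$, such that $f_d(0)=0$ and
\begin{equation}\label{eq:gain}
\|f_d(z;w)-f_d(z';w')\|\le L\max\Big\{|z-z'|_\infty,\ \max_{s\in[d]}\|w_s-w'_s\|\Big\}.
\end{equation}
No symmetry, monotonicity or bound on the control is assumed. The protocol is \emph{static} if $q=0$. As in \cite{BD}, the graph is fixed and we impose the following initial condition.

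\head{(ICH)} $|x_i(0)-x_j(0)|\le\tilde R$ for all $\{i,j\}\in\mathcal E$, where $0<\tilde R<R$.

\medskip
A protocol \emph{tolerates} $\delta$ on a network if (ICH) and the bounds $|v_i(t)|\le\delta$ imply that $|x_i(t)-x_j(t)|\le R$ for all $\{i,j\}\in\mathcal E$ and $t\ge0$. Let $\delta^*(D)$ be the supremum of the numbers $\delta$ for which a single protocol of gain $L$ tolerates $\delta$ on every network of diameter at most $D$. The protocol, including $q$, may depend on $n,R,\tilde R,L,\delta$ and $D$.

\subsection{The Projection Constant}

Define
\begin{equation}\label{eq:Lambda}
\Lambda_n:=n\int_{\mathbb S}|\omega^1|\,d\sigma(\omega)=\frac{2\,\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}.
\end{equation}
Then $\Lambda_2=4/\pi$, $\Lambda_3=3/2$, and $1<\Lambda_n<\sqrt n$ for $n\ge2$.

\begin{thm}\label{thm:main}
Let $n\ge2$, $L>0$ and $0<\tilde R<R$. There are positive constants $c,C,D_0$, depending only on $n$ and $R/\tilde R$, such that the following hold for all $D\ge D_0$.
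\begin{enumerate}
\item[(i)] If $R/\tilde R>\Lambda_n$, then $\ cL\tilde R/\log D\le\delta^*(D)\le CL\tilde R/\log D$.
\item[(ii)] If $R/\tilde R<\Lambda_n$, then $\ cL\tilde R/D\le\delta^*(D)\le CL\tilde R/D$.
\end{enumerate}
\end{thm}

Measuring $x$ and $z$ in units of $\tilde R$, and time in units of $1/L$, replaces $R$ by $R/\tilde R$ and $\delta$ by $\delta/(L\tilde R)$. \emph{From now on we assume that $\tilde R=L=1$.}

\section{Connectivity Analysis}

We begin with a scalar law. Given $D\ge1$ and $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:levels}
K:=\lceil\log_2(8D/\varepsilon)\rceil,\qquad \kappa:=\frac{\varepsilon}{4K},\qquad s_k:=1+2k\kappa,\quad k=0,1,\ldots
\end{equation}
Let $\phi(a,b)$ be the number $\sup_{k\ge0}\min\{a-s_k,\,s_{k+1}-b\}$, truncated to the interval $[0,\kappa]$. This function is $1$-Lipschitz in the maximum norm and has the following properties.

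\head{(P1)} $\phi(a,b)=0$ if $a\le1$, or if $a\le s_k\le b$ for some $k$.

\head{(P2)} $\phi(a,b)=\kappa$ if $b\le s_k+\kappa\le a$ for some $k$.

\begin{lemma}\label{lem:scalar}
On a network of diameter at most $D$, consider the scalar system
\begin{equation}\label{eq:scalar}
\dot y_i=\mu\phi(a_i,b_i)+\tilde v_i,\qquad a_i:=\max_{j\in\mathcal N_i}(y_j-y_i),\quad b_i:=\max_{j\in\mathcal N_i}(y_i-y_j),
\end{equation}
where $\mu>0$ and $|\tilde v_i|\le\delta:=\mu\kappa/4$. If $|y_i(0)-y_j(0)|\le1$ on all edges, then $|y_i(t)-y_j(t)|\le1+\varepsilon$ on all edges for all $t\ge0$.
\end{lemma}

\begin{proof}
Following \cite{LLW,KO}, we use the potentials
\[
\Psi_k:=\max_{i,j\in\mathcal N}\{y_i-y_j-s_k\dist(i,j)\}.
\]
Note that $\dot y_i\ge-\delta$ for all $i$. By (P1), $\max_iy_i$ grows at rate at most $\delta$.

\head{Step 1: Lagging agents catch up.} We show that if $\Psi_k(t_0)\le4\delta\tau$, then
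\begin{equation}\label{eq:catch}
y_i(t_0+\tau)\ge y_j(t_0)-\delta\tau-(s_k+\kappa)\dist(i,j)\qquad\text{for all }i,j.
\end{equation}
Fix $j$, write $\ell:=s_k+\kappa$, and for $t\ge t_0$ let
\[
\Xi(t):=\max_i\{y_j(t_0)-\delta(t-t_0)-y_i(t)-\ell\dist(i,j)\}.
\]
The term with $i=j$ is nonpositive. Hence, when $\Xi>0$, a maximizer $i$ differs from $j$. Comparing $i$ with all its neighbors gives $b_i\le\ell$. Comparing it with a neighbor closer to $j$ gives $a_i\ge\ell$. By (P2) we have $\dot y_i\ge3\delta$, so $\dot\Xi\le-4\delta$ whenever $\Xi>0$. Since $\Xi(t_0)\le\Psi_k(t_0)$, we obtain \eqref{eq:catch}.

\head{Step 2: A global bound.} Let $\tau:=D/\delta$. On $[0,\tau]$ we have $\osc y\le D+2\delta\tau\le4D$. If $\osc y(t_0)\le4D$, then \eqref{eq:catch} applies with $k=0$ and gives $\osc y(t_0+\tau)\le2\delta\tau+(1+\kappa)D\le4D$. Thus $\Psi_0\le\osc y\le4D$ at all times.

\head{Step 3: Each level halves the bound.} Suppose that $\Psi_k\le\Theta$ at all times, and let $\tau:=\Theta/(4\delta)$. Fix $j$ and put
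\[
Y:=\max_i\{y_i-s_{k+1}\dist(i,j)\}.
\]
Then $Y\ge y_j$, with equality at time zero. When $Y>y_j$, the same comparisons as above show that a maximizer satisfies $a_i\le s_{k+1}\le b_i$. By (P1), $\dot Y\le\delta$ in this case.

Fix $t\ge0$. If $Y=y_j$ at some nonnegative time in $[t-\tau,t]$, then integration from the last such time gives $Y(t)-y_j(t)\le2\delta\tau$. Otherwise $t>\tau$ and $Y(t)\le Y(t-\tau)+\delta\tau$. Moreover, \eqref{eq:catch} and $s_k+\kappa\le s_{k+1}$ give $y_j(t)\ge Y(t-\tau)-\delta\tau$. In both cases $Y(t)-y_j(t)\le\Theta/2$, so $\Psi_{k+1}\le\Theta/2$ at all times.

Consequently $|y_i-y_j|\le s_K+4D\,2^{-K}\le1+\varepsilon$ on every edge.
\end{proof}

Applying the lemma to each coordinate loses a factor $\sqrt n$ in Euclidean length. To reduce the loss to $\Lambda_n$, we apply it to a redundant set of coordinates and store the redundant part in $z_i$.

\head{Fact I.} \emph{For every $\lambda>\Lambda_n$ there are an integer $q$ and linear maps $J:\R^n\to\R^q$ and $P:\R^q\to\R^n$ such that}
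\begin{equation}\label{eq:JP}
PJ=I,\qquad |Jx|_\infty\le|x|,\qquad |Py|\le\lambda|y|_\infty .
\end{equation}

\begin{prop}\label{prop:log}
Let $J,P,\lambda$ satisfy \eqref{eq:JP}, and let $\varepsilon\in(0,1]$ satisfy $\lambda(1+2\varepsilon)\le R$. Put $\mu:=1/(3+3\lambda)$ and $y_i:=Jx_i+z_i$, and define $\phi_i\in\R^q$ by
\[
\phi_i^l:=\phi\Big(\max_{j\in\mathcal N_i}(y_j^l-y_i^l),\ \max_{j\in\mathcal N_i}(y_i^l-y_j^l)\Big).
\]
Then
\begin{equation}\label{eq:loglaw}
\dot x_i=\mu P\phi_i+v_i,\qquad \dot z_i=\mu(I-JP)\phi_i
\end{equation}
is a protocol of gain $1$. On every network of diameter at most $D$ it tolerates
\begin{equation}\label{eq:logdelta}
\delta:=\frac{\varepsilon}{48(1+\lambda)\lceil\log_2(8D/\varepsilon)\rceil},
\end{equation}
and the edge lengths never exceed $\lambda(1+\varepsilon)$. The feedback satisfies $|\mu P\phi_i|\le4\lambda\delta$.
\end{prop}

\begin{proof}
Since $y_j-y_i=J(x_j-x_i)+z_j-z_i$, the vector $\phi_i$ is a $3$-Lipschitz function of the arguments in \eqref{eq:loop}, and it vanishes when they do. Also $\|(Py,(I-JP)y)\|\le(1+\lambda)|y|_\infty$ for all $y\in\R^q$. Hence \eqref{eq:gain} holds with $L=1$.

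From $P(I-JP)=0$ we get $Pz_i\equiv0$, and therefore $x_i=Py_i$. Furthermore, $\dot y_i=\mu\phi_i+Jv_i$ and $y_i(0)=Jx_i(0)$. As $\delta=\mu\kappa/4$, Lemma \ref{lem:scalar} applies to each component of $y$. On every edge it gives
\[
|x_i-x_j|\le\lambda|y_i-y_j|_\infty\le\lambda(1+\varepsilon).
\]
Finally, $|\mu P\phi_i|\le\mu\lambda\kappa=4\lambda\delta$.
\end{proof}

\begin{corollary}\label{cor:static}
If $R>\sqrt n$, then a static protocol of gain $1$ tolerates inputs of order $1/\log D$ on all networks of diameter at most $D$. Its feedback vanishes at every agent whose neighbors are all within distance $1$.
\end{corollary}

\begin{proof}
Take $J=P=I$ and $\lambda=\sqrt n$. Then $z_i\equiv0$, and the last claim follows from (P1).
\end{proof}

\begin{rem}
A static law with $f_2(\eta,-\eta)=0$ for all $\eta\in\R^n$ cannot achieve this order. This includes the potential-based laws of \cite{BD}. Indeed, place a cycle of $N$ agents on a regular polygon of side $s$. The two relative positions seen by an agent have a sum of length at most $2\pi s/N$. If $f_2$ has gain $1$, the feedback is therefore at most $2\pi s/N$. When $\delta>2\pi R/N$, the inputs can cancel it and dilate the polygon until $s>R$.
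\end{rem}

The next protocol works for every $R>1$. The agents agree approximately on a point and contract slowly toward it.

\begin{prop}\label{prop:linear}
Let $R>1$ and set
\[
\varepsilon:=\min\{1,R-1\},\qquad \tau:=8\ln\big(2^{D+3}\sqrt n\,D\big),\qquad \nu:=\frac{\varepsilon}{3\sqrt n\,\tau}.
\]
With $q=n$, put $y_i:=x_i+z_i$ and $\psi_i^l:=\max\{0,\max_{j\in\mathcal N_i}(y_j^l-y_i^l)\}$. Then
\[
\dot x_i=\nu z_i+v_i,\qquad \dot z_i=\tfrac14\psi_i-\nu z_i
\]
is a protocol of gain $1$ that tolerates $\delta:=\nu/4$ on every network of diameter at most $D$.
\end{prop}

\begin{proof}
The Lipschitz constant is at most $\max\{\nu\sqrt n,\frac34+\nu\}\le1$. We have $\dot y_i=\frac14\psi_i+v_i$ and $2\delta\tau\le\theta:=1/(4\sqrt n)$.

\head{Step 1: Agreement.} Fix a component of $y$ and omit its index. On an edge that maximizes $y_i-y_j$, we have $\psi_j\ge y_i-y_j\ge\psi_i$. The largest edge difference thus grows at rate at most $2\delta$. On $[0,\tau]$ it is at most $2$, and $\osc y\le2D$.

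Suppose now that $\osc y(t_0)\le2D$, and let agent $o$ maximize $y_i(t_0)$. For $t\ge t_0$ set
\[
\gamma_i(t):=y_o(t_0)-\delta(t-t_0)-y_i(t),\qquad E:=\max_i2^{-\dist(o,i)}\gamma_i .
\]
Then $\gamma_o\le0$. When $E>0$, a maximizer $i$ has a neighbor $j$ closer to $o$, and $\gamma_j\le\gamma_i/2$. Hence $\dot\gamma_i\le-\frac14(\gamma_i-\gamma_j)\le-\frac18\gamma_i$, that is, $\dot E\le-E/8$. It follows that $\gamma_i(t_0+\tau)\le2^De^{-\tau/8}\,2D=\theta$ for all $i$. Since $\max_iy_i$ grows at rate at most $\delta$, we get $\osc y(t_0+\tau)\le2\delta\tau+\theta\le2\theta$. By induction, $\osc y(t)\le2\theta$ for all $t\ge\tau$.

\head{Step 2: Edge lengths.} By Step 1, the vectors $y_i,y_j$ on an edge satisfy $|y_i-y_j|\le2\sqrt n$ up to time $\tau$, and $|y_i-y_j|\le\frac12$ afterwards. The vector $\eta:=x_i-x_j$ obeys
\[
\dot\eta=-\nu\eta+\nu(y_i-y_j)+v_i-v_j .
\]
On $[0,\tau]$ this gives $|\eta|\le1+\nu\tau(2\sqrt n+\frac12)\le1+\varepsilon$. Afterwards $\frac{d}{dt}|\eta|\le\nu(1-|\eta|)$, so the bound persists.
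\end{proof}

\section{Optimality Analysis}

Both impossibility proofs construct a motion that stretches an edge and nearly solves \eqref{eq:loop}, except at distant agents. The following estimate shows that those agents cannot intervene in time.

\head{Fact II.} \emph{Let $\xi$ solve \eqref{eq:loop} for a protocol of gain $1$, and let $o$ be an agent. Let $\hat\xi$ be absolutely continuous with $\hat\xi(0)=\xi(0)$, and define its defects by $\beta_i:=\|\frac{d}{dt}\hat\xi_i-F_i(\hat\xi)-(v_i,0)\|$. Then}
\begin{equation}\label{eq:local}
\|\xi_i(T)-\hat\xi_i(T)\|\le e^{\dist(o,i)}\int_0^Te^{4(T-t)}\max_j\big\{e^{-\dist(o,j)}\beta_j(t)\big\}\,dt .
\end{equation}

\begin{prop}\label{prop:path}
Let $R>1$, and let the integer $H$ be sufficiently large in terms of $R$. Consider the path $\{-H,\ldots,H\}$, with neighbors ordered from left to right. No protocol of gain $1$ tolerates $\delta:=10(R+1)/\ln H$ on this network.
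\end{prop}

\begin{proof}
Fix a unit vector $\omega$ and set
\[
\rho(t):=H-5t,\qquad T:=\frac{H-\sqrt H}{5},\qquad s(t):=\int_0^t\frac{\delta}{\rho(t')}\,dt' .
\]
Then $\rho(T)=\sqrt H$ and $s(T)=R+1$. Start all agents at the origin. Let $v_i:=i\dot s\omega$ when $|i|\le\rho(t)$, and $v_i:=0$ otherwise, so that $|v_i|\le\delta$.

Let $\zeta=(p,z)$ solve $\dot\zeta=f_2(z;(-s\omega,z),(s\omega,z))$ with $\zeta(0)=0$, and put $\hat\xi_i:=(is\omega,0)+\zeta$. Since $|\dot z|_\infty\le R+1+|z|_\infty$, all arguments of the protocol along $\hat\xi$ have norm at most $(R+1)e^t$.

There are two contributions to the defects. The truncation of the inputs contributes $|i|\delta/\rho$ at agents with $|i|>\rho$. After multiplication by $e^{-|i|}$ this is at most $\delta e^{-\rho}$. The two end agents have a further contribution of at most $2(R+1)e^t$. With $o=0$, the integral in \eqref{eq:local} is therefore at most
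\[
\delta e^{-\sqrt H}+(R+1)e^{4T-H}\le\delta e^{-\sqrt H}+(R+1)e^{-H/5}.
\]
This tends to zero as $H\to\infty$. As $|\hat x_1(T)-\hat x_0(T)|=R+1$, we obtain $|x_1(T)-x_0(T)|>R$ for large $H$.
\end{proof}

We turn to the obstruction below the threshold.

\begin{prop}\label{prop:tree}
Let $1<R<\Lambda_n$. There are constants $r$ and $D_1$, depending only on $n$ and $R$, with the following property. For every protocol of gain $1$ and every $\delta>0$, there are a tree network of diameter at most $8r/\delta+D_1$, initial positions satisfying (ICH), and inputs bounded by $\delta$, such that some edge is longer than $R$ at time $r/\delta$.
\end{prop}

The proof assigns convex sets, called shapes, to the agents. The inputs move the agents so that those with the same shapes see essentially the same data throughout, and hence make essentially the same correction. The next fact says that no correction depending only on the shape keeps all edges short.

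Call $(A,B,\eta)\in\mathcal K\times\mathcal K\times\R^n$ a \emph{link} if $d_H(A,B+\eta)\le1$. A \emph{link system} is a finite family $\mathcal A\subset\mathcal K$ with $\{0\}\in\mathcal A$, together with a finite set of links between its members. We require that this set be closed under $(A,B,\eta)\mapsto(B,A,-\eta)$ and that it connect $\mathcal A$.

\head{Fact III.} \emph{For every $R'\in(0,\Lambda_n)$ there is a link system such that, for each map $p:\mathcal A\to\R^n$, one of its links satisfies $|\eta+p(B)-p(A)|>R'$.}

\medskip
We must also prevent the protocol from exploiting the ordering of the neighbors. The \emph{pattern} of a word is the list of its distinct letters in order of first appearance.

\head{Fact IV.} \emph{Given a finite alphabet $\Sigma$, a finite linearly ordered set $S$, and a finite number of colors, there is an integer $d$ with the following property. For every coloring of $\Sigma^d$ there is a surjection $\varphi:[d]\to S$ such that, for $w\in\Sigma^S$, the color of $w\circ\varphi$ depends only on the pattern of $w$.}

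\begin{proof}[Proof of Proposition \ref{prop:tree}]
Let $R':=(R+\Lambda_n)/2$ and $\varepsilon:=(R'-R)/2$, and take the link system of Fact III. Choose $r\ge1$ so that $B(r)$ contains all sets of $\mathcal A$ and all offsets $\eta$ of the system. Choose an integer $H_0\ge|\mathcal A|$ with $re^{|\mathcal A|-H_0}\le\varepsilon/2$. These choices depend only on $n$ and $R$. Next, set
\[
T:=r/\delta,\qquad H:=\lceil4T\rceil+H_0,\qquad h:=r/m,
\]
where the integer $m\ge2$ is so large that $3he^{|\mathcal A|+4T}\le\varepsilon/2$.

\head{Step 1: A tree with two placements.} Let $Q=-Q$ be a finite subset of $B(1)$ that is an $h$-net of $B(1)$. For each $A\in\mathcal A$ form a list of pairs as follows. It starts with the pairs $(A,\eta)$, $\eta\in Q$, in an order of $Q$ that is the same for all $A$. It continues with the pairs $(B,\eta)$ for all links $(A,B,\eta)$ of the system. Finally, it is padded with copies of $(A,0)$, so that all lists have the same length $b$. If $(B,\eta)$ is in the list of $A$, then $d_H(A,B+\eta)\le1$ and $(A,-\eta)$ is in the list of $B$.

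Let $\mathcal B$ be the infinite $b$-regular tree with root $o$. We give each vertex $\alpha$ a shape $A_\alpha\in\mathcal A$, a point $\bar y_\alpha\in\R^n$, and a numbering $\alpha[1],\ldots,\alpha[b]$ of its neighbors, such that
\begin{equation}\label{eq:list}
(A_{\alpha[s]},\ \bar y_{\alpha[s]}-\bar y_\alpha)\ \text{ is the $s$-th entry of the list of }A_\alpha .
\end{equation}
This is done outward from $A_o=\{0\}$ and $\bar y_o=0$. At each new vertex the parent takes one matching entry, which exists by the symmetry of the lists. The other entries define the children.

We also choose points $y_\alpha\in\bar y_\alpha+A_\alpha$, outward from $y_o=0$. Let $\alpha'$ be a child of $\alpha$, and let $\eta:=\bar y_{\alpha'}-\bar y_\alpha$. If $A_{\alpha'}=A_\alpha$, then $|\eta|=d_H(A_\alpha,A_\alpha+\eta)\le1$, and we set $y_{\alpha'}:=y_\alpha+\eta$. Otherwise we take a point of $\bar y_{\alpha'}+A_{\alpha'}$ within distance $1$ of $y_\alpha$, which exists by the bound on the Hausdorff distance. Thus, for all adjacent $\alpha,\alpha'$,
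\begin{gather}
|y_\alpha-\bar y_\alpha|\le r,\qquad |y_{\alpha'}-y_\alpha|\le1,\qquad |\bar y_{\alpha'}-\bar y_\alpha|\le r,\label{eq:place}\\
y_{\alpha'}-y_\alpha=\bar y_{\alpha'}-\bar y_\alpha\quad\text{if }A_{\alpha'}=A_\alpha.\label{eq:same}
\end{gather}

\head{Step 2: Passing between the placements in small steps.} Consider the graph on $\mathcal B^m$ in which $\bal=(\alpha_1,\ldots,\alpha_m)$ has the neighbors
\[
\bal[s]:=(\alpha_1[s_1],\ldots,\alpha_m[s_m]),\qquad s\in S:=[b]^m .
\]
Adjacency is symmetric. We order $S$ lexicographically. For $k=0,\ldots,m$, the \emph{$k$-type} of $\bal$ is $\tau^k(\bal):=(A_{\alpha_1},\ldots,A_{\alpha_k})$, and its $k$-th placement is
\[
y^k_{\bal}:=\frac1m\Big(\sum_{l\le k}\bar y_{\alpha_l}+\sum_{l>k}y_{\alpha_l}\Big).
\]
Call an index $s$ \emph{$k$-basic} if $s_l\le|Q|$ for all $l>k$. The following two properties hold.

\head{(V1)} If $s$ is $k$-basic, then the type $\tau^k(\bal[s])$ and the offset $y^k_{\bal[s]}-y^k_{\bal}$ are determined by $s$ and $\tau^k(\bal)$.

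\head{(V2)} If $s$ is not $k$-basic, then for each $\bal$ there is a $k$-basic $s'<s$ such that $\tau^k(\bal[s'])=\tau^k(\bal[s])$ and $|y^k_{\bal[s']}-y^k_{\bal[s]}|\le h$.

\medskip
For (V1), the contributions of the coordinates $l\le k$ are given by \eqref{eq:list}. For $l>k$, \eqref{eq:list} and \eqref{eq:same} show that $y_{\alpha_l[s_l]}-y_{\alpha_l}$ is the $s_l$-th point of $Q$. For (V2), consider each $l>k$ with $s_l>|Q|$. The vector $y_{\alpha_l[s_l]}-y_{\alpha_l}$ lies in $B(1)$, and we replace $s_l$ by the index of a point of $Q$ within distance $h$ of it.

Let $t_k:=kT/m$, and let $y_{\bal}(t)$ be the piecewise linear curve with $y_{\bal}(t_k)=y^k_{\bal}$. By \eqref{eq:place},
\begin{equation}\label{eq:curve}
|\dot y_{\bal}|\le\delta,\qquad |y_{\bal[s]}(t)-y_{\bal}(t)|\le r,\qquad |y_{\bal}(t)-y^k_{\bal}|\le h\ \text{ on }[t_k,t_{k+1}].
\end{equation}

\head{Step 3: Choice of the degree.} Let $W:=re^{2T}$. Take finite $h$-nets $\Sigma$ and $\Sigma_0$ inside the balls of radius $W$ in $(\R^{n+q},\|\cdot\|)$ and $(\R^q,|\cdot|_\infty)$, respectively. Partition the first ball into finitely many cells of diameter at most $h$. For any $d$, color $u\in\Sigma^d$ by recording, for each $z\in\Sigma_0$, the cell that contains $f_d(z;u)$. This is possible because $\|f_d(z;u)\|\le W$. The number of colors does not depend on $d$.

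Fact IV therefore gives a degree $d$ and a surjection $\varphi:[d]\to S$ such that $g(z;w):=f_d(z;w\circ\varphi)$ satisfies
\begin{equation}\label{eq:pattern}
\|g(z;w)-g(z;w')\|\le h
\end{equation}
whenever $z\in\Sigma_0$ and $w,w'\in\Sigma^S$ have the same pattern. The map $g$ is defined for all $z\in\R^q$ and $w\in(\R^{n+q})^S$, vanishes at zero, and is $1$-Lipschitz in the sense of \eqref{eq:gain}.

\head{Step 4: A motion whose corrections depend only on the type.} For a configuration $\hat\xi$ on $\mathcal B^m$, put
\[
G_{\bal}(\hat\xi):=g\big(\hat z_{\bal};(\hat x_{\bal[s]}-\hat x_{\bal},\hat z_{\bal[s]})_{s\in S}\big).
\]
Every shape occurs in $\mathcal B$, since the link system is connected. For each $\tau\in\mathcal A^k$ we can thus fix a vertex $\bal_\tau$ of $k$-type $\tau$. Successively on the intervals $[t_k,t_{k+1}]$, $k=0,\ldots,m-1$, define
\begin{equation}\label{eq:ref}
\hat\xi_{\bal}(t):=(y_{\bal}(t),0)+\zeta_{\tau^k(\bal)}(t),\qquad \dot\zeta_\tau=G_{\bal_\tau}(\hat\xi),\quad\tau\in\mathcal A^k .
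\end{equation}
This is a finite Lipschitz system for the $\zeta_\tau$. For $k=0$ there is one type, and its correction starts at zero. For $k\ge1$, the value $\zeta_\tau(t_k)$ is inherited from the type obtained by deleting the last entry of $\tau$. Hence each $\hat\xi_{\bal}$ is absolutely continuous on $[0,T]$.

Let $Z:=\max_\tau\|\zeta_\tau\|$. All arguments of $g$ have norm at most $r+2Z$, so $\dot Z\le r+2Z$. It follows that
\begin{equation}\label{eq:apriori}
r+2Z(t)\le re^{2t}\le W .
\end{equation}

We claim that on $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:close}
\|G_{\bal}(\hat\xi)-G_{\bal'}(\hat\xi)\|\le9h\qquad\text{whenever }\tau^k(\bal)=\tau^k(\bal').
\end{equation}
To see this, modify the arguments of $g$ at both vertices in three stages. First, replace $y(t)$ by $y^k$. By \eqref{eq:curve}, this changes each argument by at most $2h$. Second, replace each entry with a nonbasic index $s$ by the entry with the index $s'$ from (V2), at a cost of at most $h$. Third, round all arguments to $\Sigma$ and $\Sigma_0$ by a fixed rule, again at a cost of at most $h$. The rounding is possible by \eqref{eq:apriori}.

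The two vertices have the same internal state. By (V1), the two resulting words agree at all basic indices. In each word, every other entry repeats an earlier basic entry. The words therefore have the same pattern, and \eqref{eq:pattern} bounds the difference in \eqref{eq:close} by $4h+h+4h$.

\head{Step 5: The network.} Take the infinite $d$-regular rooted tree. We construct a map $\pi$ from it to $\mathcal B^m$, sending the root to $(o,\ldots,o)$, and an ordering $j_1,\ldots,j_d$ of the neighbors of each vertex $i$, such that
\[
\pi(j_l)=\pi(i)[\varphi(l)],\qquad l\in[d].
\]
As in Step 1, this is done outward from the root. The parent can always be given a suitable index, because adjacency is symmetric and $\varphi$ is onto.

The network is the part of this tree of depth at most $H$. Its diameter is at most $2H\le8r/\delta+D_1$, where $D_1:=2H_0+2$. Set
\[
x_i(0):=y^0_{\pi(i)},\qquad v_i:=\dot y_{\pi(i)},\qquad \hat\xi_i:=\hat\xi_{\pi(i)} .
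\]
By \eqref{eq:place} and \eqref{eq:curve}, (ICH) holds and $|v_i|\le\delta$. At depth less than $H$ we have $F_i(\hat\xi)=G_{\pi(i)}(\hat\xi)$, so \eqref{eq:ref} and \eqref{eq:close} give $\beta_i\le9h$. At the leaves, \eqref{eq:apriori} gives $\beta_i\le2re^{2t}$. By Fact II, every agent of depth at most $|\mathcal A|$ satisfies
\begin{equation}\label{eq:error}
\|\xi_i(T)-\hat\xi_i(T)\|\le e^{|\mathcal A|+4T}\big(3h+re^{-H}\big)\le\varepsilon .
\end{equation}

\head{Step 6: A long edge.} For $A\in\mathcal A$, let $p(A)$ be the position part of $\zeta_{(A,\ldots,A)}(T)$. At a diagonal vertex $\bal=(\alpha,\ldots,\alpha)$ we have
\[
\hat x_{\bal}(T)=\bar y_\alpha+p(A_\alpha).
\]
By Fact III, some link $(A,B,\eta)$ of the system satisfies $|\eta+p(B)-p(A)|>R'$. By connectedness and \eqref{eq:list}, there is a walk in $\mathcal B$ from $o$, of length at most $|\mathcal A|$, whose last edge $\alpha,\alpha'$ has shapes $A,B$ and $\bar y_{\alpha'}-\bar y_\alpha=\eta$.

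The diagonal copy of this walk is a walk in $\mathcal B^m$. Since $\varphi$ is onto, it lifts under $\pi$ to a walk from the root of the network. The last edge $\{i,j\}$ of the lift satisfies $|\hat x_i(T)-\hat x_j(T)|>R'$. By \eqref{eq:error}, $|x_i(T)-x_j(T)|>R'-2\varepsilon=R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), choose $\lambda\in(\Lambda_n,R)$. Fact I and Proposition \ref{prop:log} give the lower bound, and Proposition \ref{prop:path} with $H=\lfloor D/2\rfloor$ gives the upper bound. For (ii), the lower bound follows from Proposition \ref{prop:linear}, where $\tau$ is at most $D$ times a constant depending on $n$. Proposition \ref{prop:tree} gives $\delta^*(D)\le8r/(D-D_1)$ for $D>D_1$.
\end{proof}

\begin{rem}
In the original units, the failure in Proposition \ref{prop:tree} occurs at time $r\tilde R/\delta$, whatever the gain. With no feedback, all edges survive until time $(R-\tilde R)/(2\delta)$. Below the threshold, a protocol can thus improve the worst-case lifetime over all networks only by a factor depending on $n$ and $R/\tilde R$.
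\end{rem}

\begin{rem}
Step 3 uses that $q$ is independent of the degree, and some restriction on memory is necessary. Suppose that each agent could store the initial relative position of every neighbor. It could then apply a rescaled version of Corollary \ref{cor:static} to the displacements $x_i(t)-x_i(0)$. This would give the order $1/\log D$ for every $R>\tilde R$.
\end{rem}

\section{Invariance Analysis}

In \cite{BD,BD2} the agents are also confined to a ball or a smooth convex domain, by a term that uses their position relative to the boundary. Above the threshold, confinement is compatible with the input bound \eqref{eq:logdelta}, and no smoothness is needed.

Let $\mathcal C\subset\R^n$ be closed and convex, with nearest point projection $\Pi$. Give agent $i$ an additional state $\chi_i\in\R^n$ with $\chi_i(0)=0$, which is shared with its neighbors, and put $\tilde x_i:=x_i+\chi_i$.

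\begin{prop}
Take the data of Proposition \ref{prop:log} and a network of diameter at most $D$. Assume that (ICH) holds, that all $x_i(0)$ lie in $\mathcal C$, and that the inputs are bounded by \eqref{eq:logdelta}. Evaluate $\phi_i$ with $y_i:=J\tilde x_i+z_i$, set $g_i:=\Pi(\tilde x_i)-x_i$, and apply the Lipschitz law
\[
\dot x_i=\mu P\phi_i+g_i+v_i,\qquad \dot z_i=\mu(I-JP)\phi_i,\qquad \dot\chi_i=-g_i .
\]
Then, for all $t\ge0$, every edge has length at most $R$ and every agent is within distance $\varepsilon/(12K)$ of $\mathcal C$. The term $g_i$ vanishes until agent $i$ first leaves $\mathcal C$.
\end{prop}

\begin{proof}
The pair $(\tilde x,z)$ solves \eqref{eq:loglaw}. Hence $|\tilde x_i-\tilde x_j|\le\lambda(1+\varepsilon)$ on edges, and $\tilde x_i$ has speed at most $(4\lambda+1)\delta\le\varepsilon/(12K)$. We have $g_i(0)=0$ and
\[
\dot g_i=-g_i-\frac{d}{dt}\big(\tilde x_i-\Pi(\tilde x_i)\big).
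\]
Both $\Pi$ and $I-\Pi$ are nonexpansive. It follows that $|g_i|\le\varepsilon/(12K)$, which proves the confinement. On every edge,
\[
|x_i-x_j|\le|\tilde x_i-\tilde x_j|+|g_i|+|g_j|\le\lambda(1+2\varepsilon)\le R .
\]
Finally, $|\dot\chi_i|\le|\chi_i|$ while $x_i\in\mathcal C$, so $\chi_i$ and $g_i$ remain zero until the first exit.
\end{proof}

\section{Conclusions}

For common Lipschitz protocols whose gain and memory are independent of the degree, the best input bound over all networks of diameter at most $D$ changes from order $1/D$ to order $1/\log D$ as $R/\tilde R$ crosses $\Lambda_n$. Explicit protocols attain both orders.

We have not determined the order at $R/\tilde R=\Lambda_n$. We also do not know whether static protocols attain the logarithmic order when $\Lambda_n<R/\tilde R\le\sqrt n$. Finally, Proposition \ref{prop:tree} uses very large degrees and chooses the network after the protocol. It does not settle the problem for graphs of bounded degree, or for controllers designed for one known graph.

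\section{Appendix}

\head{Proof of Fact I.} Partition $\mathbb S$ into measurable cells $S_1,\ldots,S_q$ of small diameter and pick $\omega_l\in S_l$. Set
\[
Jx:=(\langle\omega_l,x\rangle)_{l\in[q]},\qquad P_0y:=n\sum_ly^l\int_{S_l}\omega\,d\sigma(\omega).
\]
Clearly $|Jx|_\infty\le|x|$. Testing against unit vectors and using \eqref{eq:Lambda} gives $|P_0y|\le\Lambda_n|y|_\infty$. As the diameters of the cells tend to zero, $P_0J$ tends to $n\int\omega\omega^Td\sigma=I$. For a sufficiently fine partition, $P:=(P_0J)^{-1}P_0$ satisfies \eqref{eq:JP}. \qed

\head{Proof of Fact II.} Let $\epsilon_i:=\|\xi_i-\hat\xi_i\|$ and $E:=\max_ie^{-\dist(o,i)}\epsilon_i$. By \eqref{eq:gain},
\[
\|F_i(\xi)-F_i(\hat\xi)\|\le\epsilon_i+\max_{j\in\mathcal N_i}\epsilon_j\le(1+e)\,e^{\dist(o,i)}E .
\]
Hence $\dot E\le4E+\max_je^{-\dist(o,j)}\beta_j$. Since $E(0)=0$, Gronwall's inequality gives \eqref{eq:local}. \qed

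\head{Proof of Fact III.} Suppose that every link system admits a map $p$ such that all its links satisfy
\begin{equation}\label{eq:constraint}
|\eta+p(B)-p(A)|\le R' .
\end{equation}
For each $A\in\mathcal K$ fix a positive integer $b_A\ge d_H(A,\{0\})$. Any finite set of links extends to a link system: for each set $A$ that occurs, add the links $(\frac{j}{b_A}A,\frac{j+1}{b_A}A,0)$, $0\le j<b_A$, and then add all reversed links. After subtracting $p(\{0\})$, a solution satisfies $|p(A)|\le R'b_A$ for these sets $A$. By compactness of $\prod_{A\in\mathcal K}B(R'b_A)$, there is a map $p:\mathcal K\to\R^n$ that satisfies \eqref{eq:constraint} for all links.

Subdividing the Minkowski segment from $A$ to $B$, and using the link $(C,C+x,-x)$, we obtain
\begin{equation}\label{eq:coarse}
|p(A)-p(B)|\le R'\big(d_H(A,B)+1\big),\qquad |p(C+x)-p(C)-x|\le R' .
\end{equation}
Every commutative semigroup has an invariant mean, that is, a positive, normalized, translation invariant linear functional on its bounded real functions \cite{Day}. Apply such a mean on $(\mathcal K,+)$, componentwise, to the bounded function $C\mapsto p(A+C)-p(C)$, and call the result $\Phi(A)$. Invariance gives $\Phi(A+B)=\Phi(A)+\Phi(B)$. By \eqref{eq:coarse},
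\[
|\Phi(A)-\Phi(B)|\le R'\big(d_H(A,B)+1\big),\qquad|\Phi(\{x\})-x|\le R' .
\]
Apply these bounds to $kA$, $kB$ and $kx$, divide by the integer $k$, and let $k\to\infty$. This yields $|\Phi(A)-\Phi(B)|\le R'd_H(A,B)$ and $\Phi(\{x\})=x$.

Let $h_A$ denote the support function of $A$. Then $h_{A+B}=h_A+h_B$ and $d_H(A,B)=\max_{\mathbb S}|h_A-h_B|$, and the differences of support functions form a dense subspace of $C(\mathbb S)$ \cite{Sch}. The map $h_A-h_B\mapsto\Phi(A)-\Phi(B)$ is therefore well defined, additive and $R'$-Lipschitz. It extends to a linear operator $U:C(\mathbb S)\to\R^n$ of norm at most $R'$, with $U\langle x,\cdot\rangle=x$.

Let $g:[-1,1]\to[-1,1]$ be continuous. Put $g_\omega:=g(\langle\omega,\cdot\rangle)$ and $\gamma:=\int\omega^1g(\omega^1)\,d\sigma$. By rotation invariance, $\int\omega^lg_\omega\,d\sigma(\omega)$ is $\gamma$ times the $l$-th coordinate function. Hence
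\[
R'\ge\int_{\mathbb S}\langle\omega,Ug_\omega\rangle\,d\sigma(\omega)=\sum_{l=1}^n\Big(U\int_{\mathbb S}\omega^lg_\omega\,d\sigma(\omega)\Big)^l=n\gamma .
\]
Letting $g$ tend to the sign function gives $R'\ge\Lambda_n$, a contradiction. \qed

\head{Proof of Fact IV.} A surjection $[d]\to[k]$ is \emph{rigid} if its values first appear in the order $1,\ldots,k$. Compositions of rigid surjections are rigid. The theorem of Graham and Rothschild \cite{GR} (see also \cite{So}) states the following. For all $k\le\ell$ and any finite number of colors there is $d\ge\ell$ such that, for every coloring of the rigid surjections $[d]\to[k]$, there is a rigid $\varphi:[d]\to[\ell]$ for which all $\psi\circ\varphi$, with $\psi:[\ell]\to[k]$ rigid, have the same color.

Identify $S$ with $[d_0]$. A word $w\in\Sigma^S$ with $k$ distinct letters factors uniquely as $\iota\circ\psi$, where $\psi:S\to[k]$ is rigid and the injection $\iota:[k]\to\Sigma$ is the pattern of $w$. A coloring of $\Sigma^d$ induces a coloring of the rigid surjections $\psi':[d]\to[k]$, which records the colors of $\iota\circ\psi'$ for all injections $\iota$. The number of induced colors is bounded independently of $d$.

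For $k=1,\ldots,\bar k:=\min\{|\Sigma|,d_0\}$, let $d_k$ be given by the theorem for $k$, $\ell=d_{k-1}$ and this number of colors. Put $d:=d_{\bar k}$. For $k=\bar k,\ldots,1$ in turn, apply the theorem to the $k$-th induced coloring, pulled back by the maps already chosen, to obtain $\varphi_k:[d_k]\to[d_{k-1}]$. Let $\varphi:=\varphi_1\circ\cdots\circ\varphi_{\bar k}$. For every $k$, the induced color of $\psi\circ\varphi$ is the same for all rigid $\psi:S\to[k]$. Thus the color of $\iota\circ\psi\circ\varphi$ depends only on $\iota$. \qed

\end{document}
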